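# A Short Proof of the Characterization of Stable Exact Conic Relaxations for Robust Convex Polynomial Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chuong and Vicente-Pérez proved that a feasible robust convex polynomial program with affinely parameterized constraints has stable exact conic relaxations if and only if its characteristic cone is closed. We give a short proof of this theorem that uses no conjugate calculus. Sufficiency follows from a single separation of a compact set from a closed cone, together with a minimization over a line segment. Necessity follows by setting one gradient equal to zero. We also recover their semidefinite programming version, for SOS-convex data and bounded spectrahedral uncertainty, and their second-order cone version, for convex separable quadratic data and ellipsoidal uncertainty.

**Keywords** Robust optimization · convex polynomial · stable exact relaxation · characteristic cone · Farkas lemma

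**Mathematics Subject Classification** 90C22 · 90C25 · 90C34 · 90C46

## 1 Introduction

In robust optimization, a constraint must hold for every value of an uncertain parameter [2]. The resulting program usually has infinitely many constraints, so it is useful to know when a finite-dimensional conic relaxation gives its optimal value. For robust SOS-convex polynomial programs, exact semidefinite programming (SDP) relaxations were obtained in [13] under the Slater condition. Chuong and Vicente-Pérez [4, Theorem 2.1] gave a necessary and sufficient condition for feasible robust convex polynomial programs. The conic relaxation is exact, with attainment, for every convex polynomial objective bounded below on the feasible set precisely when the characteristic cone of the constraints is closed.

This theorem belongs to a long line of duality results. Jeroslow [10] characterized the semi-infinite convex systems that have no duality gap for any convex objective. Conditions on the characteristic cone and related sets were developed for infinite convex systems in [3, 5, 7] and for robust programs in [12]; see [6] for recent closedness criteria.

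The usual proofs of such dual criteria, including the one in [4], rest on two theorems of conjugate calculus. The first is the Moreau–Rockafellar sum rule
$$\operatorname{epi}(f_1+f_2)^*=\operatorname{epi}f_1^*+\operatorname{epi}f_2^*$$
for proper convex functions, one of which is finite and continuous. The second is the set containment theorem [11], which identifies the closure of the characteristic cone with the epigraph of the support function of the feasible set. In [4], each of the two implications depends on both theorems.

The proof given here uses neither theorem, and it does not reprove them as intermediate steps. The only result it quotes beyond elementary analysis is the separation of a compact convex set from a closed convex cone in finite dimensions. The simplifications are as follows.

(i) For sufficiency, we look for an affine certificate inside a *compact* set of affine functions. If this set missed the characteristic cone, separation would produce a feasible point at which all its members are positive. A single tangent plane of the objective rules this out.

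(ii) For necessity, we use no separation. The Lagrangian is a convex polynomial bounded below, so it has a minimizer. The tangent planes of the constraints at that point give the required conic combination explicitly.

(iii) We regard the multipliers as one element of the cone generated by the constraint polynomials. This removes the reconstruction of uncertain parameters from multipliers, and the uncertainty sets need not be convex or compact.

The characterizations are those of [4], and the statements of our two lemmas are also known (see Remark 2.1). Our contribution is the proof.

Section 2 proves the characterization for convex polynomial problems and deduces its SDP form. Section 3 deduces the second-order cone programming (SOCP) form, and Section 4 concludes.

## 2 Stable Exact Relaxations for Robust Convex and SOS-Convex Polynomial Programs

We first fix notation. An inequality between functions is meant on all of $\mathbb{R}^n$ unless a smaller set is named. For a nonempty subset $\Gamma$ of a vector space, $\operatorname{cone}\Gamma$ is the set of finite nonnegative combinations of its elements. Among the polynomials of degree at most $d$, the nonnegative ones form the set $\mathcal P_d$ and the sums of squares form the set $\Sigma_d^2$. A polynomial $h$ is *SOS-convex* if $\nabla^2h=HH^\top$ for some matrix polynomial $H$. Such a polynomial is convex.

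Let $\mathcal A$ be the space of affine functions on $\mathbb{R}^n$. We identify $(u,\beta)\in\mathbb{R}^n\times\mathbb{R}$ with the function $x\mapsto u^\top x-\beta$, so that $(0_n,1)$ is the constant $-1$. For the conjugate $h^*(u):=\sup_x\{u^\top x-h(x)\}$, the definitions give
$$\operatorname{epi}h^*:=\{(u,\beta)\mid h^*(u)\le\beta\}=\{c\in\mathcal A\mid c\le h\}.$$
We need conjugates only to state the theorem in its original form.

The *tangent* of a polynomial $h$ at $z\in\mathbb{R}^n$ is the affine function
$$T_zh(x):=h(z)+\nabla h(z)^\top(x-z).$$
The map $T_z$ is linear and fixes affine functions, and $T_zh\le h$ if $h$ is convex.

We use the separation theorem in the following form (see [15, Corollary 11.4.2]).

**(S)** *If a nonempty compact convex set $B$ and a nonempty closed convex cone $K$ in a finite-dimensional space are disjoint, then some linear functional is positive on $B$ and nonpositive on $K$.*

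Each implication of the main theorem comes from one of the next two lemmas.

**Lemma 2.1 (Affine certificates)** *Let $K\subset\mathcal A$ be a closed convex cone containing $-1$, and suppose that $S:=\{x\in\mathbb{R}^n\mid c(x)\le0,\ \forall c\in K\}$ is nonempty. If a convex polynomial $h$ is nonnegative on $S$, then $h+c\ge0$ for some $c\in K$.*

*Proof* Fix $\bar x\in S$ and put
$$B:=\{c\in\mathcal A\mid h+c\ge0,\ c(\bar x)\le0\}.$$
We show that $B$ meets $K$. The set $B$ is closed and convex. For $c\in B$ and $x\in\mathbb{R}^n$,
$$-h(x)\le c(x)=2c(\bar x)-c(2\bar x-x)\le h(2\bar x-x).$$
Taking for $x$ the origin and the unit coordinate vectors bounds the coefficients of $c$. Hence $B$ is compact.

Next,
$$\text{for each } y\in S \text{ there is } c\in B \text{ with } c(y)\le0. \tag{1}$$
Indeed, let $z$ minimize $h$ on the segment $[\bar x,y]\subset S$. For $x$ in this segment we have $\nabla h(z)^\top(x-z)\ge0$, and so $T_zh(x)\ge h(z)\ge0$. Since also $T_zh\le h$, the function $c:=-T_zh$ satisfies (1). In particular, $B\neq\emptyset$.

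Suppose that $B\cap K=\emptyset$. By (S), some linear functional $L_0$ on $\mathcal A$ is positive on $B$ and nonpositive on $K$. As $B$ is compact and $\bar x\in S$, the functional
$$L(c):=L_0(c)+\varepsilon c(\bar x)$$
has the same two properties for small $\varepsilon>0$. Since $-1\in K$, we have $L(1)=L_0(1)+\varepsilon>0$, and we rescale so that $L(1)=1$. Let $y_k$ be the value of $L$ at the $k$th coordinate function. By linearity, $L(c)=c(y)$ for all $c\in\mathcal A$. Thus $y\in S$ and $c(y)>0$ for all $c\in B$, contradicting (1). □

**Lemma 2.2 (Attainment)** *A nonnegative convex polynomial $p$ on $\mathbb{R}^n$ has a minimizer.*

*Proof* We use induction on $n$, the case $n=0$ being trivial. The set $D:=\{x\mid p(x)\le p(0)\}$ is closed and convex and contains $0$. If it is bounded, we are done. Otherwise, it contains the ray $\mathbb{R}_+u$, where $u$ is a limit point of $x^k/\|x^k\|_2$ for a sequence $x^k\in D$ with $\|x^k\|_2\to\infty$. For all $x\in\mathbb{R}^n$ and $s\ge0$,
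$$0\le p(x+su)\le\tfrac12p(2x)+\tfrac12p(2su)\le\tfrac12p(2x)+\tfrac12p(0).$$
The polynomial $s\mapsto p(x+su)$ is bounded on a half-line, so it is constant. Hence $p$ takes all its values on the hyperplane $u^\perp$, where the induction hypothesis applies. □

**Robust convex polynomial problems.** For $j=1,\dots,m$, let $\mathcal V_j\subset\mathbb{R}^{q_j}$ be a nonempty set. Let $g_j^0,\dots,g_j^{q_j}$ be polynomials on $\mathbb{R}^n$ such that
$$g_j(\cdot,v_j):=g_j^0+\sum_{i=1}^{q_j}v_j^ig_j^i\quad\text{is convex for each } v_j\in\mathcal V_j. \tag{2}$$
The robust problem with a convex polynomial objective $f$ is
$$\inf\{f(x)\mid x\in F\},\qquad F:=\{x\in\mathbb{R}^n\mid g_j(x,v_j)\le0,\ \forall v_j\in\mathcal V_j,\ j=1,\dots,m\},$$
and its *characteristic cone* is
$$\widetilde C:=\operatorname{cone}\Big(\{(0_n,1)\}\cup\bigcup_{j=1}^m\bigcup_{v_j\in\mathcal V_j}\operatorname{epi}g_j^*(\cdot,v_j)\Big). \tag{3}$$
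As a subset of $\mathcal A$, this cone is generated by $-1$ and the affine minorants of the constraints.

For multipliers $w=(w_1,\dots,w_m)$, where $w_j=(w_j^0,\dots,w_j^{q_j})$, we write
$$g_w:=\sum_{j=1}^m\sum_{i=0}^{q_j}w_j^ig_j^i.$$
Throughout, $d$ is the least even integer that bounds the degrees of $f$ and of all the $g_j^i$.

The next theorem is [4, Theorem 2.1], together with the refinement (iii) from [4, Remark 2.1(a)].

**Theorem 2.1 (Stable exact conic relaxations)** *Assume* (2) *and $F\ne\emptyset$. The following are equivalent.*

(i) *The cone $\widetilde C$ is closed.*

(ii) *Every convex polynomial $f$ that is bounded below on $F$ satisfies*
$$\inf_{x\in F}f(x)=\max_{(t,w)}\big\{t\in\mathbb{R}\mid f+g_w-t\in\mathcal P_d,\ w_j\in\operatorname{cone}(\{1\}\times\mathcal V_j),\ j=1,\dots,m\big\}. \tag{4}$$

(iii) *Every affine function $f$ that is bounded below on $F$ satisfies* (4).

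*Proof* Let $G:=\operatorname{cone}\{g_j(\cdot,v_j)\mid v_j\in\mathcal V_j,\ j=1,\dots,m\}$. Its members are convex polynomials that are nonpositive on $F$. The linear map $w_j\mapsto\sum_iw_j^ig_j^i$ sends $(1,v_j)$ to $g_j(\cdot,v_j)$, so $g_w$ ranges exactly over $G$ as the $w_j$ range over the cones in (4). In particular, every feasible $t$ in (4) is at most $\inf_Ff$. The degree bound holds automatically. Therefore (4) is equivalent to
$$f+g\ge\inf\nolimits_Ff\quad\text{for some } g\in G. \tag{5}$$

Each generator of $\widetilde C$ lies below a constraint or below $0\in G$. Hence
$$\text{for each } c\in\widetilde C \text{ there is } g\in G \text{ with } c\le g. \tag{6}$$
Moreover,
$$F=\{x\in\mathbb{R}^n\mid c(x)\le0,\ \forall c\in\widetilde C\}. \tag{7}$$
The inclusion $\subset$ follows from (6). For the reverse inclusion, note that the tangent $T_xg_j(\cdot,v_j)$ belongs to $\widetilde C$ and takes the value $g_j(x,v_j)$ at $x$.

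[(i) ⇒ (ii)] By (7), Lemma 2.1 applies to $K:=\widetilde C$ and $h:=f-\inf_Ff$. It gives $c\in\widetilde C$ with $f+c\ge\inf_Ff$, and (6) then gives (5).

[(ii) ⇒ (iii)] Affine functions are convex polynomials.

[(iii) ⇒ (i)] Let $c\in\operatorname{cl}\widetilde C$. By (7), $c\le0$ on $F$. So (5), with $f:=-c$, gives $g\in G$ such that $p:=g-c\ge0$. By Lemma 2.2, $p$ has a minimizer $z$. Since $\nabla p(z)=0$, the tangent $T_zp=T_zg-c$ is the constant $p(z)\ge0$. That is,
$$c=T_zg+p(z)\cdot(-1).$$
By linearity, $T_zg$ is a nonnegative combination of tangents of constraints, each of which lies in $\widetilde C$. Hence $c\in\widetilde C$. □

**Remark 2.1** We record the origin of the ingredients.

(a) The statement of Lemma 2.1 is a special case of the Farkas lemma for Farkas–Minkowski systems (see [5]). The usual derivation combines the sum rule with the set containment theorem. Here the compact set $B$ and the segment argument (1) replace both. The boundedness of $B$ is a form of the familiar boundedness of $\varepsilon$-subdifferentials, and tilting $L_0$ by a feasible point is the standard way to avoid a vertical hyperplane.

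(b) Lemma 2.2 is the unconstrained case of a theorem of Belousov and Klatte [1, Theorem 3], and its proof is the usual recession argument. Passing to a minimizer of a nonnegative convex polynomial is the device used in [14] to obtain sums of squares. We use it to show membership in $\widetilde C$.

(c) Describing a convex system by its affine minorants, as in (7), is classical in semi-infinite programming (see [8]).

**Robust SOS-convex polynomial problems.** Now let the uncertainty sets be spectrahedra,
$$\mathcal V_j=\Big\{v_j\in\mathbb{R}^{q_j}\ \Big|\ A_j^0+\sum_{i=1}^{q_j}v_j^iA_j^i\succeq0\Big\}, \tag{8}$$
where the $A_j^i$ are symmetric matrices. The next result is [4, Theorem 2.2]. As in [4], it follows from Theorem 2.1 and the fact that nonnegative SOS-convex polynomials are sums of squares [14]. We include the proof of that fact, which combines Lemma 2.2 with the Taylor argument of Helton and Nie [9, Lemma 8].

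**Theorem 2.2 (Stable exact SDP relaxations)** *Assume that the sets in* (8) *are nonempty and bounded, that $g_j(\cdot,v_j)$ is SOS-convex for all $j$ and all $v_j\in\mathcal V_j$, and that $F\neq\emptyset$. Then $\widetilde C$ is closed if and only if every SOS-convex polynomial $f$ that is bounded below on $F$ satisfies*
$$\inf_{x\in F}f(x)=\max_{(t,w)}\Big\{t\ \Big|\ f+g_w-t\in\Sigma_d^2,\ \ w_j^0\ge0,\ \ \sum_{i=0}^{q_j}w_j^iA_j^i\succeq0,\ \ j=1,\dots,m\Big\}. \tag{9}$$

*Proof* Affine functions are SOS-convex, and SOS-convex polynomials are convex. By Theorem 2.1, it is therefore enough to show that (4) and (9) have the same feasible points when $f$ is SOS-convex.

Every $w_j\in\operatorname{cone}(\{1\}\times\mathcal V_j)$ satisfies the two conditions on $w_j$ in (9). Conversely, let $w_j=(w_j^0,w_j')$ satisfy them. If $w_j^0>0$, then $w_j'/w_j^0\in\mathcal V_j$. If $w_j^0=0$, then $\mathcal V_j+\mathbb{R}_+w_j'\subset\mathcal V_j$, and so $w_j'=0$ because $\mathcal V_j$ is nonempty and bounded. In both cases, $w_j\in\operatorname{cone}(\{1\}\times\mathcal V_j)$.

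For such $w$, the polynomial $p:=f+g_w-t$ is a constant plus a nonnegative combination of SOS-convex polynomials. Hence $\nabla^2p=HH^\top$ for some matrix polynomial $H$. Suppose that $p\in\mathcal P_d$, and let $z$ be a minimizer given by Lemma 2.2. Taylor's formula reads
$$p(x)=p(z)+\int_0^1(1-s)\,\big\|H(z+s(x-z))^\top(x-z)\big\|_2^2\,ds.$$
Write the vector inside the norm as $R(s)X(x)$, where $X(x)$ is a vector of monomials and $R$ is a matrix polynomial in $s$. The integral equals $X(x)^\top QX(x)$, where
$$Q:=\int_0^1(1-s)R(s)^\top R(s)\,ds\succeq0.$$
Since $p(z)\ge0$, it follows that $p\in\Sigma_d^2$. The inclusion $\Sigma_d^2\subset\mathcal P_d$ gives the converse. □

The following example shows why Lemma 2.1 minimizes over segments. A minimizer over the whole feasible set may not exist, even when $\widetilde C$ is closed.

**Example 2.1** Consider on $\mathbb{R}^2$ the single uncertain constraint
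$$g(x,v):=-x_1-x_2+v_1(x_1-x_2)+2v_2\le0,\qquad v_1^2+v_2^2\le1.$$
Maximizing over $v$ gives $F=\{x\mid x_1>0,\ x_1x_2\ge1\}$. The cone $\widetilde C$ is generated by the compact convex hull of $-1$ and the functions $g(\cdot,v)$. Every member of this hull is at most $-1$ at the point $(2,2)$. So the hull omits $0$, and $\widetilde C$ is closed.

The objective $f(x):=x_1$ has infimum $0$ on $F$, and this infimum is not attained. The maximum in (4) is attained at $t=0$ and $w=(\tfrac12,-\tfrac12,0)$, for which $f+g_w=0$.

## 3 Stable Exact SOCP Relaxations for Robust Convex Separable Quadratic Programs

The SOCP characterization [4, Theorem 3.1] can be read directly from Theorem 2.1, without passing through an SDP.

**Robust convex separable quadratic problems.** A *separable quadratic* is a polynomial of the form $\sum_{k=1}^n(\rho_kx_k^2+\sigma_kx_k)+\tau$ with real coefficients. Suppose that $f$ and all the $g_j^i$ are separable quadratics, and that
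$$\mathcal V_j=\{v_j\in\mathbb{R}^{q_j}\mid\|L_jv_j\|_2\le1\},\qquad L_j^\top L_j\succ0. \tag{10}$$
Then
$$f(x)+g_w(x)=\sum_{k=1}^n\big(\rho_k(w)x_k^2+\sigma_k(w)x_k\big)+\tau(w),$$
where the coefficients $\rho_k$, $\sigma_k$ and $\tau$ are affine functions of $w$.

**Theorem 3.1 (Stable exact SOCP relaxations)** *Assume that the $g_j^i$ are separable quadratics, that* (2) *and* (10) *hold, and that $F\ne\emptyset$. Then $\widetilde C$ is closed if and only if every convex separable quadratic $f$ that is bounded below on $F$ satisfies*
$$\begin{aligned}
\inf_{x\in F}f(x)=\max_{(t,w,\mu)}\Big\{t\ \Big|\ & t+\sum_{k=1}^n\mu_k\le\tau(w),\\
&\mu_k\ge0,\quad\rho_k(w)\ge0,\quad k=1,\dots,n,\\
&\big\|\big(\mu_k-\rho_k(w),\,\sigma_k(w)\big)\big\|_2\le\mu_k+\rho_k(w),\quad k=1,\dots,n,\\
&\|L_j(w_j^1,\dots,w_j^{q_j})\|_2\le w_j^0,\quad j=1,\dots,m\Big\}.
\end{aligned} \tag{11}$$

*Proof* Since $L_j$ is injective, the last line of (11) says that $w_j\in\operatorname{cone}(\{1\}\times\mathcal V_j)$. Minimizing in each variable separately shows that $f+g_w-t\ge0$ if and only if there are real numbers $\mu_k$ such that $t+\sum_k\mu_k\le\tau(w)$ and
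$$\rho_k(w)s^2+\sigma_k(w)s+\mu_k\ge0\quad\text{for all } s\in\mathbb{R},\ k=1,\dots,n.$$
The last condition means that $\mu_k\ge0$, $\rho_k(w)\ge0$ and $\sigma_k(w)^2\le4\mu_k\rho_k(w)$. These are the second and third lines of (11). Thus (4) and (11) admit the same pairs $(t,w)$. Affine functions are convex separable quadratics, so Theorem 2.1 gives both implications. □

## 4 Conclusions

For feasible robust convex polynomial programs with affinely parameterized constraints, we have derived the equivalence between stable exact conic relaxations and closedness of the characteristic cone from two elementary lemmas. The whole proof uses one separation and no conjugate calculus. The SDP and SOCP characterizations of [4] follow, under their original hypotheses, by rewriting the feasible set of the relaxation.

The argument uses finite dimension for compactness, and it uses the polynomial structure in Lemma 2.2. It therefore does not replace the conjugate methods of [3, 5, 6, 7] for extended-real-valued functions on locally convex spaces.
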